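# Minimax Rates for Partial Estimators over Convex Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partial estimator integrates an estimated regression function over a domain of $d-1$ covariates, the remaining covariate being held fixed. This paper determines the best accuracy that can be reached simultaneously for all convex subdomains of a cube. We assume independent observations, $d\ge3$, a noise with three moments, a regression function and design densities with $\delta\ge2$ bounded derivatives, and a design density bounded below on the cube. The minimax rate is then

$$n^{-\delta/(2\delta+1)}+n^{-(2\delta+2)/(4\delta+d+2)}+n^{-(\delta+2)/(2\delta+d)},$$

except for three pairs $(\delta,d)$, where it is determined within a factor $\log n$. The one-dimensional rate is attainable if and only if $d\le4$. For $d<6+4/\delta$ and $(\delta,d)\ne(2,5)$, the first two terms also give the minimax rate for detecting a lack of partial additivity on an unknown convex domain.

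**Keywords:** Chaining; Convex sets; Marginal integration; Minimax lower bounds; Testing for partial additivity

**AMS subject classification:** 62G08, 62C20, 62G10, 62G07

## 1. Introduction

Let a real response $Z$ be explained by a real variable $X$ and a vector $Y$ of $\mathbb R^{d-1}$ through

$$Z_i=m(X_i,Y_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

The model is partially additive when $m(x,y)=f(x)+g(y)$. Marginal integration (Newey, 1994; Linton and Nielsen, 1995) recovers $f$ by averaging an estimator of $m$ in $y$. With $\delta$ derivatives, it can achieve the rate $n^{-\delta/(2\delta+1)}$ of a regression on $X$ alone (Fan et al., 1998; Hengartner and Sperlich, 2005).

(Chèze et al., 2003) restrict the average to a domain $\mathcal D$. Up to the normalizing factor $\mathbb P[Y\in\mathcal D]$, their *partial estimator* targets

$$S(x,\mathcal D)=\mathbb E\big[\mathbf 1_{\mathcal D}(Y)\,m(x,Y)\big]. \tag{1.2}$$

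Under partial additivity, the normalized curves given by different domains are parallel, so comparing them shows where additivity breaks down. With a fixed smooth weight in place of $\mathbf 1_{\mathcal D}$, these authors prove a central limit theorem at the one-dimensional rate (their Theorems 4.2 and B.1) and deduce a test (their Theorem 5.1). They point out that the domain may have any shape (their Remark 2.6), and they work with boxes whose limits are read from the data.

How far can the one-dimensional rate be kept when the domain is left free? A guarantee that covers every way of choosing the domain is a bound on the supremum of the error over $\mathcal D$. We study this supremum for convex domains, that is, for domains cut out by any number of linear constraints.

Previous work bears on this question from three directions.

The first one concerns effect curves on data-driven regions. (Herbinger et al., 2023) build such regions by recursive partitioning. For dose-response curves, (Bargagli-Stoffi et al., 2026) give upper bounds that are simultaneous over the candidate nodes of a tree.

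The second one concerns the empirical measure indexed by the convex sets of $\mathbb R^D$. The central limit theorem fails from $D=3$ on (Dudley, 1982), and the uniform error is of order $n^{-2/(D+1)}$ for $D\ge4$ (see Kur et al., 2019). These results make no use of smoothness.

The third one concerns smooth densities under weak norms. (Giné and Nickl, 2008) prove uniform central limit theorems for kernel estimators, and (Uppal et al., 2019) obtain minimax rates when the test functions form a Besov ball. Indicators of convex sets lie in a ball of $B^1_{1,\infty}$, but this inclusion cannot give a rate better than $n^{-(\delta+1)/(2\delta+D)}$.

The aim of this paper is to find the minimax rate for (1.2) over all convex domains. It has three regimes, with transitions at $d=4+2/\delta$ and $d=6+4/\delta$. The lower bounds hold even when the design is known, while the estimator needs no such knowledge. The same proofs give the rate for a smooth density in the convex distance, which for $D\ge4$ improves on both rates just quoted by a power of $n$. To our knowledge, neither result was known.

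Section 2 defines the estimator, Section 3 states the bounds, and Section 4 deals with testing. All proofs are in the appendices.

## 2. Chained partial estimators

### 2.1. Model assumptions and notations

Fix integers $d\ge3$ and $\delta\ge2$, a real $L\ge2$ and a point $x\in(0,1)$. Set $I=[0,1]$ and $k=d-2$. Let $\mathcal C$ be the family of nonempty compact convex subsets of $I^{k+1}$. We write $\|u\|_\delta$ for the largest essential supremum, on the unit cube, of the partial derivatives of $u$ of orders $0$ to $\delta$.

**Assumptions [A].** *The observations (1.1) are independent and identically distributed, and*

[A1] $\|m\|_\delta\le L$;

[A2] *$(X,Y)$ and $Y$ have densities $p$ and $q$, with $\|p\|_\delta\le L$, $\|q\|_\delta\le L$ and $p\ge1/L$ on $I^d$;*

[A3] *$\varepsilon$ is centered, independent of $(X,Y)$, and $\mathbb E|\varepsilon|^3\le L$.*

Note that $q\ge1/L$ on $I^{k+1}$. The uniform design satisfies [A2], and so does any nondegenerate Gaussian design when $L$ is large enough.

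The letters $c,C$ denote positive constants depending only on $d,\delta,L$. All statements are for $n$ large enough.

### 2.2. Principle

This paragraph is heuristic. Approximating $\mathcal D$ with precisions $\theta=1,1/2,1/4,\dots$ writes it as a signed sum of layers of thickness $\theta$. A layer is described by about $\theta^{-k/2}$ parameters, one for each patch of width $\sqrt\theta$ of the boundary.

With a bandwidth $h$, the partial estimator on a layer has bias $\theta h^\delta$. Each parameter is informed by $N=nh\max(h,\theta)\theta^{k/2}$ observations, so the uniform stochastic error is $\theta/\sqrt N$. We therefore give each layer its own bandwidth, chosen so that $h^{2\delta}N=1$, and we add up the results. Thinner layers receive larger bandwidths. The refinement stops when the patches are as narrow as the bandwidth.

Estimating the links of a chain separately is a known device (see for example Bartl and Mendelson, 2025). Here it serves to vary the amount of smoothing.

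### 2.3. Definition

We treat two cases together. If $s=1$, let $V=(X,Y)$ and $\bar y=(x,y)$. If $s=0$, let $V=Y$ and $\bar y=y$.

For $1/h$ an integer, cut $I^{s+k+1}$ into cells of side $h$. Let $\Pi_h(v,v')$ be the kernel of the orthogonal projection of $L^2(I^{s+k+1})$ onto the functions that are, on each cell, polynomials of degree less than $\delta$ in each coordinate. It is bounded by $Ch^{-(s+k+1)}$ and vanishes unless $v$ and $v'$ lie in the same cell. Given real marks $W_i$, set

$$\widehat u_h(y)=\frac1n\sum_{i=1}^nW_i\,\Pi_h(\bar y,V_i). \tag{2.1}$$

For $0<\theta\le1$, let $b(\theta)$ be the solution $b$ of

$$n\,b^{2\delta+s}\max(b,\theta)\,\theta^{k/2}=1. \tag{2.2}$$

Set $h_\circ=n^{-2/(4\delta+d+2s)}$ and $h_*=n^{-1/(2\delta+d-1+s)}$. The function $b$ is decreasing, with $b(h_\circ)=h_\circ$ and $b(h_*^2)=h_*$, and

$$\theta\,b(\theta)^\delta=\begin{cases}\theta\,(n\theta^{d/2})^{-\delta/(2\delta+s)}&\text{if } h_\circ\le\theta\le1,\\ \theta\,(n\theta^{k/2})^{-\delta/(2\delta+s+1)}&\text{if } h_*^2\le\theta\le h_\circ.\end{cases} \tag{2.3}$$

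The values of (2.3) at $\theta=1$, $h_\circ$ and $h_*^2$ are the three terms of

$$r_{n,s}=n^{-\delta/(2\delta+s)}+n^{-(2\delta+2)/(4\delta+d+2s)}+n^{-(\delta+2)/(2\delta+d-1+s)}. \tag{2.4}$$

Let $\theta_j=2^{-j}$, let $J$ be the largest integer with $\theta_J\ge h_*^2$, and let $h_j=1/\lceil1/b(\theta_j)\rceil$ for $0\le j\le J$. By the theorem of (Bronshtein, 1976), $\mathcal C$ contains a $\theta_j$-net $\mathcal C_j$ for the Hausdorff distance $d_H$ such that

$$\log\operatorname{card}\mathcal C_j\le C\theta_j^{-k/2}. \tag{2.5}$$

For $\mathcal D\in\mathcal C$, let $\mathcal D_j$ be a nearest element of $\mathcal C_j$. Set also $\mathcal D_{-1}=\emptyset$, $\mathcal D_{J+1}=\mathcal D$ and $h_{J+1}=h_J$. The *chained estimator* is

$$\widehat U(\mathcal D)=\sum_{j=0}^{J+1}\int\big(\mathbf 1_{\mathcal D_j}-\mathbf 1_{\mathcal D_{j-1}}\big)(y)\,\widehat u_{h_j}(y)\,dy. \tag{2.6}$$

### 2.4. Choice of the marks

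The unknown design is handled by the usual first-order correction (see for example Kennedy et al., 2017).

On the first half of the sample, compute (2.1) with $h=1/\lceil n^{1/(2\delta+d)}\rceil$ and with $(s,W)$ equal to $(1,Z)$, $(1,1)$ and $(0,1)$. This gives estimators of $(mp)(x,\cdot)$, $p(x,\cdot)$ and $q$. Project them in $L^2(I^{k+1})$ onto the respective closed convex sets

$$\{\|u\|_\delta\le2^\delta L^2\},\qquad\{\|u\|_\delta\le L,\ u\ge1/L\},\qquad\{\|u\|_\delta\le L\},$$

which contain their targets. Call the results $\widetilde{mp}$, $\widetilde p$ and $\widetilde q$, and set $\widetilde m=\widetilde{mp}/\widetilde p$.

On the second half, compute (2.6) twice:

- $\widehat U^0$, with $s=0$ and $W=\widetilde m(Y)$;
- $\widehat U^1$, with $s=1$ and $W=(Z-\widetilde m(Y))\,\widetilde q(Y)/\widetilde p(Y)$.

Observations with $V$ outside the unit cube do not contribute. The estimator $\widehat S_n(x,\mathcal D)$ is $\widehat U^0(\mathcal D)+\widehat U^1(\mathcal D)$, truncated to $[-L,L]$.

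## 3. Asymptotic results

### 3.1. Upper and lower bounds

We write $r_n=r_{n,1}$, which is the rate displayed in the abstract. The pairs $(\delta,d)=(2,5)$, $(2,8)$ and $(4,7)$ are called *critical*.

**THEOREM 3.1.** *Assume that [A] holds. If $(\delta,d)$ is not critical, then*

$$\mathbb E\sup_{\mathcal D\in\mathcal C}\big|\widehat S_n(x,\mathcal D)-S(x,\mathcal D)\big|\le C\,r_n.$$

*If $(\delta,d)$ is critical, the bound holds with $r_n\log n$ in place of $r_n$.*

The following theorem shows that the rate $r_n$ cannot be improved.

**THEOREM 3.2.** *Fix any design satisfying [A2], and let the noise be standard Gaussian. Let $\widetilde S$ be any estimator, possibly using the design density. Then*

$$\sup_{\|m\|_\delta\le L}\ \mathbb E\sup_{\mathcal D\in\mathcal C}\big|\widetilde S(\mathcal D)-S(x,\mathcal D)\big|\ge c\,r_n. \tag{3.1}$$

*Besides, if $(\delta,d)=(2,5)$, the left-hand side is at least*

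$$c\,n^{-2/5}\big(\log n/\log\log n\big)^{7/10}. \tag{3.2}$$

The first term of $r_n$ is the largest for $d\le4+2/\delta$, the second for $4+2/\delta\le d\le6+4/\delta$, and the third for $d\ge6+4/\delta$. The only pair with $d\ge5$ in the first range is $(2,5)$, which is covered by (3.2). This gives the following statement.

**COROLLARY 3.3.** *Under [A], the minimax risk over $\mathcal C$ is $O(n^{-\delta/(2\delta+1)})$ if and only if $d\le4$.*

For $\delta=2$, the exponent of $1/n$ is as follows.

| $d$ | 3, 4, 5 | 6 | 7 | 8 | $\ge9$ |
|---|---|---|---|---|---|
| exponent | $2/5$ | $3/8$ | $6/17$ | $1/3$ | $4/(d+4)$ |

REMARK 3.1. With a known design, a single domain can be handled at the one-dimensional rate in every dimension, by smoothing $Z\,\mathbf 1_{\mathcal D}(Y)q(Y)/p(X,Y)$ in $X$ only. The loss in Theorem 3.2 is thus entirely due to the freedom of the domain. In the other direction, the case $d=4$ shows that the one-dimensional rate can hold over a class which is not Donsker.

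REMARK 3.2. Taking $Z\equiv1$ in Theorem 3.1 estimates $\mathbb P[Y\in\mathcal D]$ uniformly at the same rate, and the proof of Theorem 3.2 uses only domains of volume at least $1/8$. Over such domains, both theorems therefore hold for the normalized target $S(x,\mathcal D)/\mathbb P[Y\in\mathcal D]$.

REMARK 3.3. (Chèze et al., 2003) allow a stationary design with exponentially decreasing mixing coefficients $\beta_j$, independent of the noise. This setting contains the independent designs of Theorem 3.2. For an upper bound, keep one observation in every $j=\lceil A\log n\rceil$. The law of this subsample is within $n\beta_j$ in total variation of that of an independent sample, and $n\beta_j\le1/n$ for $A$ large. As the loss is bounded, Theorem 3.1 holds with $n$ replaced by $\lfloor n/j\rfloor$.

REMARK 3.4. The exact power of the logarithm in the three critical cases is not determined here. The estimator uses $\delta$ and $L$, and we make no claim about its computational cost.

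### 3.2. Densities and additive models

The case $s=0$ gives two further results.

**THEOREM 3.4.** *Let $D=d-1\ge2$.*

*1) Let $Y_1,\dots,Y_n$ be independent with a density $q$ on $I^D$ such that $\|q\|_\delta\le L$. The minimax risk for estimating $\int_{\mathcal D}q$, uniformly in $\mathcal D\in\mathcal C$, is of order*

$$r_{n,0}=n^{-1/2}+n^{-(2\delta+2)/(4\delta+D+1)}+n^{-(\delta+2)/(2\delta+D)},$$

*except that the upper bound has an extra factor $\log n$ when $D=3$ or $(\delta,D)=(2,6)$.*

*2) If the supremum over $m$ in (3.1) is restricted to partially additive functions, it is still at least $c\,r_{n,0}$. Hence, even under partial additivity, the one-dimensional rate is unattainable when $d>6+2/\delta$.*

PROOFS. The upper bounds of this section are proved in Appendix B, the bound (3.2) in Appendix D, and the other lower bounds in Appendix C.

## 4. Testing for partial additivity on an unknown domain

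### 4.1. Principle

Let $\mathcal H_0$ be the hypothesis that $m$ is partially additive, and let $x_1\ne x_2$ belong to $(0,1)$. The test of (Chèze et al., 2003) rests on the contrast $\mathbb E[w(Y)(m(x_1,Y)-m(x_2,Y))]$ for one centered weight $w$. To compare a domain with the whole cube, take

$$w_{\mathcal D}=\mathbf 1_{\mathcal D}-\pi_{\mathcal D}\mathbf 1_{I^{k+1}},\qquad\pi_{\mathcal D}=\mathbb P\big[Y\in\mathcal D\mid Y\in I^{k+1}\big].$$

The largest contrast over convex domains is

$$\Delta(m)=\sup_{\mathcal D\in\mathcal C}\Big|\mathbb E\big[w_{\mathcal D}(Y)\big(m(x_1,Y)-m(x_2,Y)\big)\big]\Big|,$$

and it vanishes under $\mathcal H_0$.

Deciding whether some contrast is large could be easier than estimating all of them, so Theorem 3.2 gives no lower bound for this problem. We obtain one by hiding a signal along a random convex hypersurface. The idea descends from the unpredictable paths used by (Arias-Castro et al., 2008) and, for tubes around smooth curves, by (Arias-Castro et al., 2011). Our signal oscillates across the surface, and the construction applies to surfaces of dimension greater than one with no logarithmic loss.

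### 4.2. The separation rate

Set

$$\rho_n=n^{-\delta/(2\delta+1)}+n^{-(2\delta+2)/(4\delta+d+2)}.$$

The *total error* of a test is the sum of its largest error probabilities of the first and second kinds.

**THEOREM 4.1.** *Let $\alpha\in(0,1)$. There are positive constants $C_\alpha$ and $c_\alpha$ with the following properties.*

*1) If $d<6+4/\delta$ and $(\delta,d)\ne(2,5)$, there is a test of $\mathcal H_0$ against $\Delta(m)\ge C_\alpha\rho_n$ whose total error under [A] is at most $\alpha$.*

*2) Let $d\le4\delta+2$. Fix any design satisfying [A2] and a standard Gaussian noise. Every test of $m=0$ against $\{\|m\|_\delta\le L,\ \Delta(m)\ge c_\alpha\rho_n\}$ has total error at least $1-\alpha$.*

PROOF. See Appendix E.

REMARK 4.1. The range of Part 2 contains that of Part 1, so $\rho_n$ is the minimax separation rate in the latter. For $d>4\delta+2$ and a uniform design, the lower bound of dimension $4\delta+2$ persists, since $m$ may ignore the extra covariates. Detection at the one-dimensional rate is therefore impossible under [A] whenever $d>4+2/\delta$. We do not determine the separation rate for $d>6+4/\delta$.

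## Appendix A.

This appendix collects the geometric facts we need. For $A\in\mathcal C$ and $r>0$, set $K_r=[-r,r]^{k+1}$ and

$$A^+=A+K_r,\qquad A^-=\{y:\ y+K_r\subset A\},\qquad\partial_rA=A^+\setminus A^-.$$

Thus $y\in\partial_rA$ if and only if $y+K_r$ meets both $A$ and its complement. All cubes have sides parallel to the axes.

**LEMMA A.1.**

*1) For every cube $Q$ of side $h$, $\operatorname{vol}(Q\cap\partial_rA)\le4(k+1)\,r\,h^k$.*

*2) If $B\in\mathcal C$ and $d_H(A,B)\le r$, then $A\triangle B\subset\partial_rA$.*

*3) If $r\le h$, at most $Ch^{-k}$ cells of the grid of side $h$ of $I^{k+1}$ meet $\partial_rA$.*

PROOF. The set $A^+$ is obtained from $A$ by adding $k+1$ coordinate segments of length $2r$ in turn, and $A^-$ by the corresponding erosions. All intermediate sets are convex or empty. Each step therefore changes the section by any line parallel to the segment by a length at most $2r$. Fubini's theorem gives Part 1.

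For Part 2, we have $B\subset A^+$. If $y\in A^-$, then $y+K_r\subset A\subset B+K_r$, and comparing support functions gives $y\in B$. So both $A$ and $B$ lie between $A^-$ and $A^+$.

Finally, a cell meeting $\partial_rA$ is contained in $\partial_{2h}A$. By Part 1, $\partial_{2h}A\cap I^{k+1}$ has volume at most $Ch$, which gives Part 3. ∎

## Appendix B.

This appendix is concerned with the upper bounds. They follow from a result on the chained estimator.

**PROPOSITION B.1.** *Let $s\in\{0,1\}$ and let $(V_i,W_i)$ be independent and identically distributed. Assume that, on the unit cube, $V$ has a density $p^V\le C$, that $\mathbb E[|W|^3\mid V]\le C$, and that $u=p^V\,\mathbb E[W\mid V=\cdot\,]$ satisfies $\|u\|_\delta\le C$. Then*

$$\mathbb E\sup_{\mathcal D\in\mathcal C}\Big|\widehat U(\mathcal D)-\int_{\mathcal D}u(\bar y)\,dy\Big|\le C\sum_{j=0}^J\theta_j\,b(\theta_j)^\delta. \tag{B.1}$$

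PROOF. The functions $\lambda_j=\mathbf 1_{\mathcal D_j}-\mathbf 1_{\mathcal D_{j-1}}$ sum to $\mathbf 1_{\mathcal D}$. Fix $0\le j\le J+1$, and write $h=h_j$ and $\theta=\theta_{\min(j,J)}$. It suffices to show that

$$\mathbb E\sup_{\mathcal D}\Big|\int\lambda_j(y)\big(\widehat u_h(y)-u(\bar y)\big)\,dy\Big|\le C\theta h^\delta. \tag{B.2}$$

For $j\ge1$ we have $d_H(\mathcal D_j,\mathcal D_{j-1})\le3\theta$. Lemma A.1 then gives, for every cell $Q$ of side $h$,

$$\int|\lambda_j|\le C\theta,\qquad\int_Q|\lambda_j|\le C\min(\theta,h)\,h^k. \tag{B.3}$$

These bounds are trivial for $j=0$.

*Study of the bias.* The kernel $\Pi_h$ reproduces polynomials of degree less than $\delta$. A Taylor expansion gives $|\mathbb E\widehat u_h(y)-u(\bar y)|\le Ch^\delta$, so the bias contributes at most $C\theta h^\delta$ to (B.2).

*Reduction to a finite family.* Set $\xi=\widehat u_h-\mathbb E\widehat u_h$ and

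$$\nu(\psi)=\frac1n\sum_{i=1}^nW_i\psi(V_i)-\mathbb E[W\psi(V)],\qquad B=\frac{\theta}{h^s\max(h,\theta)}.$$

We claim that $\sup_{\mathcal D}|\int\lambda_j\xi|\le C\max_{\psi\in\Psi}|\nu(\psi)|$, for a deterministic family $\Psi$ whose members vanish outside a common set of volume $h^s$ and satisfy

$$\|\psi\|_\infty\le CB,\qquad\|\psi\|_1\le C\theta,\qquad\log(2\operatorname{card}\Psi)\le C\theta^{-k/2}. \tag{B.4}$$

For $j\le J$, take the functions $\psi=\int\lambda_j(y)\Pi_h(\bar y,\cdot)\,dy$, and use (B.3) and (2.5).

For $j=J+1$, we have $\theta\asymp h^2$, so $\theta\le h$. By Lemma A.1, $\lambda_j$ vanishes outside a family $\mathcal Q$ of at most $Ch^{-k}$ cells, which depends only on $\mathcal D_J$. On each cell $Q$, $\xi$ is a polynomial of degree less than $\delta$ in each coordinate. By Lagrange interpolation, $\sup_Q|\xi|\le C\sum_{y\in G_Q}|\xi(y)|$, where $G_Q$ is a regular grid of $\delta^{k+1}$ interior points. Hence (B.3) gives

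$$\Big|\int\lambda_j\xi\Big|\le C\theta h^k\sum_{Q\in\mathcal Q}\sum_{y\in G_Q}|\xi(y)|.$$

Take for $\Psi$ the functions $\theta h^k\sum_{Q\in\mathcal Q}\sum_{y\in G_Q}\pm\Pi_h(\bar y,\cdot)$, for all choices of $\mathcal D_J$ and of the signs. They satisfy (B.4), because $h^{-k}\le C\theta^{-k/2}$. This proves the claim.

*Study of the maximum.* We use a standard consequence of Bernstein's inequality (van der Vaart, 1998, Lemma 19.33). For $N$ functions bounded by $\beta$ and with second moments at most $\sigma^2$, the largest deviation of an empirical mean has expectation at most

$$C\Big(\sigma\sqrt{\log(2N)/n}+\beta\log(2N)/n\Big).$$

By (2.2), we have $B\theta^{-k/2}/n\le C\theta h^{2\delta}$. Split $W$ according to whether $|W|\le h^{-\delta}$. For the bounded part, $\sigma^2\le CB\theta$ and $\beta\le CBh^{-\delta}$, so its contribution is at most

$$C\big(\theta\cdot\theta h^{2\delta}\big)^{1/2}+Ch^{-\delta}\theta h^{2\delta}\le C\theta h^\delta.$$

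The other part contributes at most

$$2\,\mathbb E\Big[|W|\mathbf 1_{\{|W|>h^{-\delta}\}}\max_{\psi}|\psi(V)|\Big]\le Ch^{2\delta}Bh^s\le C\theta h^{2\delta-1}\le C\theta h^\delta.$$

This establishes (B.2). ∎

*Evaluation of the sum.* By (2.3), the sum in (B.1) consists of two geometric progressions, with $O(\log n)$ terms in all. Their extreme terms are at most $r_{n,s}$. A ratio equals one only if

$$\delta d=2(2\delta+s)\qquad\text{or}\qquad\delta(d-2)=2(2\delta+s+1).$$

For $s=1$ these are the critical pairs, and for $s=0$ they are the exceptions of Theorem 3.4. The sum is at most $Cr_{n,s}\log n$ in these cases and at most $Cr_{n,s}$ otherwise. Taking $s=0$ and $W=1$ gives the upper bound of Theorem 3.4.

PROOF OF THEOREM 3.1. Condition on the first half of the sample. The functions $\widetilde m$ and $\widetilde q/\widetilde p$ have norms $\|\cdot\|_\delta$ at most $C$. So Proposition B.1 applies to $\widehat U^0$ and $\widehat U^1$, with

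$$u^0(y)=\widetilde m(y)q(y),\qquad u^1(x',y)=\big(m(x',y)-\widetilde m(y)\big)\,p(x',y)\,\widetilde q(y)/\widetilde p(y).$$

Since $r_{n,0}\log n\le Cr_n$, both errors have the required order.

It remains to compare $u^0+u^1$ with $mq$ at $x'=x$, where

$$mq-u^0-u^1=(m-\widetilde m)\,\big(q-p\,\widetilde q/\widetilde p\big).$$

Each preliminary estimator has squared bias at most $Ch^{2\delta}$ and variance at most $C/(nh^d)$ at every point, and projection does not increase its $L^2$ error. Both factors above therefore have mean squared $L^2$ norm at most $Cn^{-2\delta/(2\delta+d)}$. By the Cauchy–Schwarz inequality and $\delta\ge2$,

$$\mathbb E\int_{I^{k+1}}|mq-u^0-u^1|\,dy\le Cn^{-2\delta/(2\delta+d)}\le Cn^{-(\delta+2)/(2\delta+d)}.$$

Finally, truncation does not increase the error, since $|S|\le L$. ∎

## Appendix C.

In this appendix, we prove (3.1) and the lower bounds of Theorem 3.4.

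*Domains.* Write $y=(z,t)\in I^k\times I$, and set $\gamma_0(z)=1/2-|z|^2/(4k)$. Call a $C^2$ function $\gamma$ on $I^k$ *admissible* if

$$|\gamma-\gamma_0|\le1/8,\qquad\|\nabla^2(\gamma-\gamma_0)\|\le1/(2k),$$

where matrices carry the Frobenius norm. Such a function is concave, with values in $[1/8,5/8]$. Hence $\mathcal D(\gamma)=\{(z,t):0\le t\le\gamma(z)\}$ belongs to $\mathcal C$.

*Plates.* Fix a $C^\infty$ function $\chi$ with values in $[0,1]$, equal to $1$ on $[-1/8,1/8]$ and supported in $(-1/4,1/4)$. For a cube $Q\subset I^k$ with center $z_Q$ and side $\ell$, set

$$\chi_Q(z)=\prod_{i=1}^k\chi\Big(\frac{z_i-z_{Q,i}}\ell\Big),\qquad\kappa_Q(z)=\mathbf 1_Q(z)\prod_{i=1}^k\cos^3\Big(\pi\,\frac{z_i-z_{Q,i}}\ell\Big).$$

The function $\kappa_Q$ is $C^2$, and $\kappa_Q\ge\kappa_0=2^{-3k/2}$ on the support of $\chi_Q$. The *plate* over $Q$ along $\gamma$, with parameters $\eta\le1/8$ and $h\le\min(\eta,\ell)$, is

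$$\varphi(x',z,t)=c_0\,h^\delta\,\chi\Big(\frac{x'-x}h\Big)\,\chi_Q(z)\,\chi\Big(\frac{t-\gamma(z)}\eta\Big). \tag{C.1}$$

Here $c_0$ is a small constant, and the factor in $x'$ is dropped when $s=0$. If the derivatives of $\gamma$ of orders $1$ to $\delta$ are bounded by $C$ on $Q$, then

$$\|\varphi\|_\delta\le Cc_0,\qquad\int\varphi^2\le c_0^2\,h^{2\delta+s}\ell^k\eta. \tag{C.2}$$

When $\eta\asymp\ell^2$, plates have the parabolic shape of curvelets (Candès and Donoho, 2004).

The next lemma is a form of Assouad's method (see Tsybakov, 2009) in which the domain depends on the unknown signs.

**LEMMA C.1.** *Let $(\varphi_v)$ be finitely many plates with disjoint supports and $n\int\varphi_v^2\le c_0^2$. Let $\omega=(\omega_v)$ be independent uniform signs, $m_\omega=\sum_v\omega_v\varphi_v$ and $\mathcal D_\omega\in\mathcal C$. Assume that, for all $v$,*

$$\Gamma_v=\mathbb E\Big[\omega_v\int_{\mathcal D_\omega}\varphi_v(x,y)\,q(y)\,dy\Big]\ge0.$$

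*If $c_0$ is small enough, then in the setting of Theorem 3.2 every estimator has risk at least $\frac14\sum_v\Gamma_v$ at some $m_\omega$.*

PROOF. Draw $\omega$, then the data, then $\omega'$ from the posterior law of $\omega$. The pairs ($\omega$, data) and ($\omega'$, data) have the same law. Write $S_\omega$ for (1.2) with $m=m_\omega$. By the triangle inequality, twice the Bayes risk is at least

$$\mathbb E\big[S_\omega(x,\mathcal D_\omega)-S_{\omega'}(x,\mathcal D_\omega)\big]. \tag{C.3}$$

The likelihood factorizes over $v$. The factor of index $v$ involves only the observations falling in the support of $\varphi_v$, and their law depends only on $\omega_v$. Hence $\mathbb E[\omega_v'\mid\omega]$ is a function of $\omega_v$. Being centered, it equals $\tau_v\omega_v$ for a constant $\tau_v$.

This constant is at most the total variation distance between two laws of the sample which differ only in $\omega_v$. By Pinsker's inequality, $\tau_v\le C(n\int\varphi_v^2)^{1/2}\le1/2$. Since (C.3) equals $\sum_v(1-\tau_v)\Gamma_v$, the lemma follows. ∎

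PROOF OF (3.1) AND OF THEOREM 3.4, PART 2. Let $\ell\in[h_*,1]$ with $1/\ell$ an integer, and cut $I^k$ into cubes $Q$ of side $\ell$. For a small constant $a\le1/8$, all the functions

$$\gamma_\omega=\gamma_0+a\ell^2\sum_Q\omega_Q\kappa_Q$$

are admissible. Take $\mathcal D_\omega=\mathcal D(\gamma_\omega)$.

Let $\varphi_Q$ be the plate over $Q$ along $\gamma_0$, with $h=b(\ell^2)\le h_*\le\ell$ and $\eta=\max(h,a\ell^2)$. By (C.2) and (2.2), we have $n\int\varphi_Q^2\le c_0^2$, and $\|m_\omega\|_\delta\le L$ for small $c_0$. Moreover,

$$\Gamma_Q=\frac12\int_{\{|t-\gamma_0(z)|\le a\ell^2\kappa_Q(z)\}}\varphi_Q(x,y)\,q(y)\,dy\ \ge\ c\,h^\delta\ell^{k+2}.$$

There are $\ell^{-k}$ cubes, so the risk is at least $c\,\ell^2b(\ell^2)^\delta$. By (2.3), taking $\ell^2$ of order $1$, $h_\circ$ and $h_*^2$ gives the three terms of $r_{n,s}$. The case $s=1$ is (3.1). When $s=0$, the functions $m_\omega$ depend only on $y$, so they are partially additive. ∎

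PROOF OF THE LOWER BOUND IN THEOREM 3.4, PART 1. With the same plates for $s=0$, consider the densities

$$q_\omega(z,t)=1+\sum_Q\omega_Q\big(\varphi_Q(z,t)-\varphi_Q(z,t-1/4)\big).$$

The shifted plates lie in the cube and meet no $\mathcal D_\omega$. The likelihood again factorizes over $Q$, and changing one sign costs a Kullback divergence at most $Cn\int\varphi_Q^2$. The proof of Lemma C.1 and the computation above therefore apply, with $q=1$ in $\Gamma_Q$. ∎

## Appendix D.

This appendix proves (3.2), so $\delta=2$, $k=3$ and $s=1$. Many scales now give the same lower bound, and we superpose them. Superposition of scales appears in (Dudley, 1982), and the stopping argument below follows an idea of (Ajtai et al., 1984; Shor, 1986). In the present setting, the plates of each scale must also follow the surfaces built at the coarser scales.

*The tree.* Let $K=\lfloor\log n/(100\log\log n)\rfloor$ and $a=a_0K^{-1/2}$, with $a_0$ a small constant. For $0\le j<K$, let $\ell_j=K^{-5j}$, so that $\ell_j\ge n^{-1/20}$.

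The cube of level $0$ is $I^3$. The *core* of a cube $Q$ of level $j$ is the concentric cube of side $(1-2/K)\ell_j$. It is tiled by cubes of side $\ell_{j+1}$, the children of $Q$. On the core, $\kappa_Q\ge K^{-9}$. The cubes of level $j$ cover a volume $(1-2/K)^{3j}\ge c$.

A *node* of level $j$ is a pair $v=(Q,\sigma)$, where $Q$ has level $j$ and $\sigma=(\sigma_0,\dots,\sigma_{j-1})$ is a string of signs. Its children are the nodes $(Q',(\sigma,\pm1))$, with $Q'$ a child of $Q$. If $Q_0\supset\dots\supset Q_j=Q$ is the line of ancestors of $Q$, set

$$\gamma_v=\gamma_0+a\sum_{i<j}\sigma_i\ell_i^2\kappa_{Q_i}.$$

Call $v$ *good* if $\|\nabla^2(\gamma_v-\gamma_0)\|\le1/12$ on $Q$ and all its ancestors are good.

For each $Q$, at least half of the strings $\sigma$ give a good node. Indeed, for uniform $\sigma$, the matrices

$$H_i=a\sum_{r<i}\sigma_r\ell_r^2\,\nabla^2\kappa_{Q_r}(z_Q),\qquad i\le j,$$

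form a martingale with $\mathbb E\|H_j\|^2\le Ca^2K=Ca_0^2$. Replacing $z_Q$ by another point of $Q_i$ changes $H_i$ by at most $Ca\sum_{r<i}\ell_i/\ell_r\le Ca$. Doob's inequality gives the assertion for $a_0$ small.

*The plates.* To each good node $v$ of level $j$, attach the plate $\varphi_v$ over $Q$ along $\gamma_v$, with

$$\eta_j=\kappa_0a\ell_j^2,\qquad h_j=(n\ell_j^3\eta_j)^{-1/5}=(n\kappa_0a)^{-1/5}\ell_j^{-1}.$$

We have $h_j/\eta_j\le n^{-1/20}(\kappa_0a)^{-6/5}\le1$. So (C.2) applies, and $n\int\varphi_v^2\le c_0^2$.

Set $e_v=a\ell_j^2\kappa_Q$. The plate $\varphi_v$ lies over the core of $Q$, in the region $|t-\gamma_v|\le e_v/4$. On this core,

$$a\sum_{i>j}\ell_i^2\le2a\ell_j^2K^{-10}\le e_v/4. \tag{D.1}$$

Hence the plates descending from $v$ through the sign $\pm1$ lie in the region $|t-(\gamma_v\pm e_v)|\le e_v/4$. These three regions are disjoint.

If two distinct nodes have nested cubes, then either one descends from the other, or they descend from a common node through opposite signs. All the plates thus have disjoint supports, and $\|m_\omega\|_\delta\le L$.

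*The domains.* Let $\omega$ assign a sign to each good node. Declare the root *visited*. A good node is visited if its parent $v$ is visited and its last sign is $\omega_v$. Set

$$\gamma_\omega=\gamma_0+\sum_{v\text{ visited}}\omega_ve_v,\qquad\mathcal D_\omega=\mathcal D(\gamma_\omega).$$

Near almost every $z$, we have $\gamma_\omega=\gamma_v+\omega_ve_v$, where $v$ is the deepest visited node whose cube contains $z$. So $\|\nabla^2(\gamma_\omega-\gamma_0)\|\le1/12+Ca\le1/6$. Also $|\gamma_\omega-\gamma_0|\le2a$, and $\gamma_\omega$ is admissible.

A good node $v$ of level $j$ is visited with probability $2^{-j}$, independently of $\omega_v$. If it is not visited, $\mathcal D_\omega$ does not depend on $\omega_v$. If it is visited, (D.1) shows that the support of $\varphi_v(x,\cdot)$ is inside $\mathcal D_\omega$ when $\omega_v=1$ and outside when $\omega_v=-1$. Therefore

$$\Gamma_v=2^{-j-1}\int\varphi_v(x,y)\,q(y)\,dy\ge c\,2^{-j}h_j^2\ell_j^3\eta_j.$$

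Level $j$ has at least $c\,2^j\ell_j^{-3}$ good nodes, so it contributes at least $c\,h_j^2\eta_j\ge c\,n^{-2/5}a^{3/5}$. Summing over the $K$ levels, Lemma C.1 gives the lower bound $c\,n^{-2/5}K^{7/10}$, which is (3.2). ∎

## Appendix E.

This appendix gives the proof of Theorem 4.1. Here $s=1$.

For Part 1, apply Theorem 3.1 at $x_1$, at $x_2$, and with $Z\equiv1$. Substitute the estimators in the definition of $\Delta(m)$, bounding the estimator of $\mathbb P[Y\in I^{k+1}]$ below by $1/L$. The resulting statistic satisfies $\mathbb E|\widehat\Delta-\Delta(m)|\le Cr_n\le C\rho_n$. Reject $\mathcal H_0$ when $\widehat\Delta>C_\alpha\rho_n/2$, and conclude by Markov's inequality.

For Part 2, consider a prior on alternatives with $|m|\le1$, and let $m,m'$ be two independent draws. Let $\Lambda$ be the likelihood ratio of the mixture with respect to $m=0$. Every test has total error at least $1-\frac12(\mathbb E_0\Lambda^2-1)^{1/2}$. A Gaussian computation gives

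$$\mathbb E_0\Lambda^2=\mathbb E\Big(\int e^{mm'}p\Big)^n\le\mathbb E\exp\Big(n\int mm'p+n\int m^2m'^2p\Big). \tag{E.1}$$

For each term of $\rho_n$, we build a prior under which $\Delta(m)$ is at least $cc_0$ times that term and (E.1) is at most $1+Cc_0^2$. Choosing $c_0$ small then proves Part 2.

For the first term, take a single plate (C.1) centered at $x_1$, over $I^k$ along $\gamma_0$, with $\eta=1/8$ and $h=n^{-1/(2\delta+1)}$. The domain $\{t\le5/8\}$ gives $\Delta(m)\ge cc_0h^\delta$, and (C.2) bounds (E.1). The rest of the appendix deals with the second term.

*Construction of a random convex surface.* Set $G=2\cdot4^k$, $M=4G$ and $H=4G^2$. We use a tree of cubes whose levels are now counted from the leaves (level $0$) up to the root $I^k$ (level $K$).

A cube of level $j\ge1$ has side $\ell_j$. Its core is the concentric cube of side $(1-2^{-j})\ell_j$, and it is tiled by $B=M^k$ children. Since $\prod_{j\ge1}(1-2^{-j})>1/4$,

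$$M^j\le\ell_j/\ell_0\le4M^j,$$

and the leaves cover a volume at least $4^{-k}$. Let $K$ be the smallest depth for which $\ell_0^2\le h_\circ$, and set $h=a\ell_0^2$ with $a$ a small constant. Then

$$c\,h_\circ\le h\le h_\circ,\qquad nh^{2\delta+2}\ell_0^k\le1. \tag{E.2}$$

Give each cube $Q$ of level $j\ge1$ an independent label $(i_0,i)$, uniform on $\{0,\dots,G^2-1\}\times\{0,\dots,G/2-1\}^k$. There are $R=G^2(G/2)^k$ labels. Define the affine function

$$A_Q(z)=h\big(H^j\,i_0+G^j\langle i,z-z_Q\rangle/\ell_0\big).$$

On $Q$ we have

$$|A_Q|\le hH^j(G^2+kG),\qquad|\nabla A_Q|\le ChH^{j/2}/\ell_0, \tag{E.3}$$

and the same bounds hold for the difference between two choices of the label.

Since $2^{-j}\ell_j\ge H^{j/2}\ell_0$, there is a smooth function $\zeta_Q$, supported in the interior of $Q$ and equal to $1$ on its core, whose derivatives of order $r\le2$ are bounded by $C(H^{j/2}\ell_0)^{-r}$. Set

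$$\gamma=\gamma_0+\sum_Q\zeta_QA_Q.$$

By (E.3), $\|\nabla^2(\zeta_QA_Q)\|\le Ch/\ell_0^2=Ca$. These Hessians vanish on the cores, so at most one of them is nonzero at any point. Summing (E.3) over the levels, and using $H^{K/2}\ell_0\le1$, shows that $\gamma-\gamma_0$ and its gradient are at most $Ca$. Hence $\gamma$ is admissible for $a$ small. On each leaf, $\gamma-\gamma_0$ is affine.

*The alternatives.* Let $\phi_0$ be a $C^\infty$ function supported in $[-1,1]$ with $\phi_0^{(k)}(0)=1$, and let $\phi=\phi_0^{(k+1)}$. Then $\int\phi=0$ and $\int_{-\infty}^0\phi=1$. Define

$$m_\gamma(x',z,t)=\frac{c_0h^\delta}{\sqrt{p(x',z,t)}}\;\chi\Big(\frac{x'-x_1}h\Big)\sum_{Q\text{ leaf}}\chi_Q(z)\,\phi\Big(\frac{t-\gamma(z)}h\Big)$$

on the unit cube, and $m_\gamma=0$ elsewhere. We have $\|m_\gamma\|_\delta\le Cc_0$ and $m_\gamma(x_2,\cdot)=0$.

The function $F=q/\sqrt{p(x_1,\cdot)}$ is Lipschitz and bounded below. The integral of $\phi((t-\gamma(z))/h)\,F(z,t)$ in $t$ is therefore $hF(z,\gamma(z))+O(h^2)$ over $t\le\gamma(z)$, and $O(h^2)$ over $I$. The domain $\mathcal D(\gamma)$ thus gives

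$$\Delta(m_\gamma)\ge cc_0h^{\delta+1}\ge cc_0\,n^{-(2\delta+2)/(4\delta+d+2)}.$$

*Study of the overlap.* Let $\gamma'$ be an independent copy of $\gamma$. Set $\Phi(u)=\int\phi(t)\phi(t+u)\,dt$. This function vanishes outside $[-2,2]$, and it is the derivative of order $k+1$ of a bounded function. By (E.2),

$$n\int m_\gamma m_{\gamma'}\,p\le Cc_0^2\sum_{Q\text{ leaf}}|O_Q|,\qquad O_Q=\ell_0^{-k}\int\chi_Q^2(z)\,\Phi\Big(\frac{\gamma(z)-\gamma'(z)}h\Big)dz.$$

For a leaf $Q$, let $j(Q)$ be the highest level at which the two labels of an ancestor of $Q$ differ, with $j(Q)=0$ if there is none. We claim that

$$|O_Q|\le C\,G^{-(k+1)j(Q)}. \tag{E.4}$$

This is clear if $j(Q)=0$. Let $j=j(Q)\ge1$, and recall that $\gamma-\gamma'$ is affine on $Q$.

If the vectors $i$ differ at level $j$, then some partial derivative of $(\gamma-\gamma')/h$ has modulus at least

$$\ell_0^{-1}\Big(G^j-(G/2-1)\sum_{r<j}G^r\Big)\ge\frac{G^j}{2\ell_0}.$$

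Integrating by parts $k+1$ times in that coordinate gives (E.4).

Otherwise only $i_0$ differs at level $j$. By (E.3), we then have on $Q$

$$|\gamma-\gamma'|/h\ge H^j-(G^2+kG)\sum_{r<j}H^r\ge H^j/2>2,$$

so that $O_Q=0$. This proves (E.4). Hence, with $\lambda=Cc_0^2$,

$$n\int m_\gamma m_{\gamma'}\,p\le\lambda\sum_{Q\text{ leaf}}G^{-(k+1)j(Q)}. \tag{E.5}$$

*Study of the exponential moment.* Fix a cube of level $j$, and condition on the labels agreeing at all its strict ancestors. Let $E_j$ be the conditional expectation of $\exp(\lambda\sum G^{-(k+1)j(Q)})$, where the sum runs over the leaves of this cube. Then $E_0=e^\lambda$.

For $j\ge1$, the two labels of the cube agree with probability $1/R$, and its $B$ children then contribute independently. Otherwise the sum equals $(BG^{-k-1})^j=2^{-j}$. Thus

$$E_j\le R^{-1}E_{j-1}^B+(1-R^{-1})\,e^{\lambda/2}.$$

Take $c_0$ so small that $2B\lambda\le1$, so that $E_0\le1+2\lambda$. Note that $B/R=8^k/G^2\le1/4$. If $E_{j-1}\le1+2\lambda$, then $E_{j-1}^B\le1+4B\lambda$, and

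$$E_j\le1+4B\lambda/R+\lambda\le1+2\lambda.$$

By induction, $E_K\le1+2\lambda$, whatever the depth $K$.

Finally, since $k\le4\delta$,

$$n\int m_\gamma^2m_{\gamma'}^2\,p\le Cc_0^4\,nh^{4\delta+2}\le Cc_0^4\,h_\circ^{2\delta-k/2}\le Cc_0^4.$$

Together with (E.5), this bounds (E.1) by $(1+2\lambda)e^{Cc_0^4}\le1+Cc_0^2$, which completes the proof of Theorem 4.1. ∎
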